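# Distributed Best Arm Identification in Linear Bandits under Reward-Dependent Link Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that collaborate on best arm identification (BAI) can lose their links to the coordinator, and which links fail may depend on the rewards just observed. We ask how much of the collaborative speedup survives, and at what communication cost. We first show that such failures can make the DistLinGapE algorithm return a wrong arm with probability tending to one. We then show that $f$ failures, with one message per $b$ samples, act like a misspecification of the linear model. The total sample complexity is governed by
$$\inf_{\zeta>0}\Big\{H(\zeta)\log(1/\delta)+f\sqrt b/\zeta\Big\},$$
where $\delta$ is the error probability and $H(\zeta)$ is the value of an $\ell_1$-penalized optimal design problem. A lower bound for all protocols and a new algorithm match on every Gaussian linear bandit, up to logarithmic factors and an additive rounding term. The algorithm needs no knowledge of $f$ and is correct under any number of failures. If a constant fraction of $M$ links can fail, near-linear speedup remains possible for small gaps, but the number of communication rounds must be nearly linear in $M$.

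## I. Introduction

Yahya, Sezgin and Maghsudi [1] cast service placement in small cell networks as distributed BAI in a linear bandit. Base stations are agents, services are arms, and the reward is the delay saved by hosting a service locally. Their DistLinGapE algorithm pools observations through a coordinator, with the aim of learning $M$ times faster than a single agent. They also argue that communication failures can postpone its decision but cannot make it wrong, because a lost update only shrinks the design matrix [1, Sec. VIII].

That conclusion requires the surviving data to be a fair sample. In this application, the reward is determined by demand and network delay, which also affect whether a link stays up. A coordinator that hears only from the lightly loaded stations receives truthful but biased data.

We therefore study failures that may depend arbitrarily on the rewards. Communication then has a second purpose besides coordination: a sample that has been delivered can no longer be hidden. We determine how frequent the messages must be, and how the sampling design must change when they are less frequent.

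### A. Paper Contributions

- We show that reward-dependent failures of a vanishing fraction of the links can make DistLinGapE almost certainly wrong (Proposition 1).
- We introduce a complexity $H(\zeta)$ that links the oracle design for linear BAI to the $\ell_1$ program used by DistLinGapE. We prove an instance-wise lower bound in terms of it, allowing arbitrary message contents and event triggers (Theorem 1).
- We give an algorithm that nearly attains this bound (Theorems 2 and 3). Its failure term has no logarithmic factor, and for unstructured bandits that term is optimal up to an absolute constant.
- For a fixed arm set, fixed confidence and small gaps, we show that near-linear speedup takes $\tilde\Theta(1+f^2/M)$ rounds (Corollary 2). We also give instances on which failures destroy the benefit of the linear structure.

### B. Paper Organization

Section II reviews related work. Sections III and IV give the model and the problem. Section V defines the complexity and states the lower bound, and Section VI presents the algorithm. Section VII works out two examples, and Section VIII concludes. The longer proofs are in the appendices.

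## II. Related Work

### A. BAI in Linear Bandits

Soare et al. [2] introduced the oracle design for fixed-confidence linear BAI. Xu et al. [3] proposed LinGapE and the $\ell_1$ program that [1] inherits. Fiez et al. [4] nearly attained the oracle complexity by phased elimination, and we use their phase structure.

With reliable links, near-linear speedup needs only logarithmically many rounds in the inverse gap [5], [6], [7]. Wang et al. [8] allow agents to be active asynchronously. These works do not quantify the cost of reward-dependent loss.

Réda et al. [9] study identification when the means are only approximately linear. Our max–min formula (3) is of their type, and combining variance with an $\ell_1$ bias term goes back at least to Sacks and Ylvisaker [10]. In our problem the model is exactly linear. The tolerance $\zeta$ arises from the failures and the communication rate, and the learner adapts to it.

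### B. Learning with Failures and Missing Data

Mitra et al. [11] show that a fraction $f/M$ of Byzantine agents adds an unavoidable term proportional to $f/M$ to the per-agent regret in linear bandits. This caps the gain from collaboration. Agents that can only be silenced turn out to impose no such cap, provided they communicate often enough. Other work treats corrupted rewards over reliable links [12], random erasures of arm commands [13], and regret with missing outcomes [14].

In a fixed sample, selective deletion can make two distributions identical by rejection sampling; see Ma et al. [15]. A fraction $\eta$ of bad batches of size $b$ causes an error of order $\eta/\sqrt b$ [16]. In randomized consensus, about $f^2$ coin flips are needed to overcome an adversary that hides $f$ of them [17], [18]. These ideas underlie our two-hypothesis bound (7).

To our knowledge, the tradeoff for BAI has not been studied. It requires two further ingredients: an adversary that masks all competing arms at once against an interactive protocol, and a design that withstands failures concentrated on a few arms.

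## III. System Model

**Notations:** We write $[K]=\{1,\dots,K\}$ and $z_+=\max(z,0)$. The probability simplex on $[K]$ is $\mathcal W$. Logarithms are natural unless a base is shown. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. A tilde, as in $\tilde O$, also hides polylogarithmic factors in $K$, $M$ and $1/\Delta_{\min}$.

There are $K\ge2$ distinct arms $x_1,\dots,x_K$ spanning $\mathbb R^d$, which form the rows of a matrix $X$. A pull of arm $k$ returns $\mu_k=x_k^\top\theta^*$ plus independent $\mathcal N(0,1)$ noise. The best arm $a^*$ is unique. The gaps $\Delta_j=\mu_{a^*}-\mu_j$ are at most 1, and $\Delta_{\min}$ is the smallest positive gap.

### A. Agents and Messages

In every time slot, each of $M$ agents pulls an arm and may send a message to the coordinator. The coordinator may then broadcast, or stop and output an arm. Messages have unlimited length, and each party may act on everything it has seen and on its own randomness. Only messages received by the coordinator are counted. Allowing several exchanges per slot would not affect the proofs.

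### B. Link Failures

An *adversary* knows the parameter and observes the run up to the present. At any moment, including just before a delivery, it may *cut* an agent's link. No further message from that agent arrives, and the coordinator can detect this only through the agent's silence. Rewards and message contents are never altered. An *$f$-adversary* makes at most $f$ cuts.

**Proposition 1.** *Run DistLinGapE with arms $x_1=1$, $x_2=-1$ and parameter $\theta^*=1/M$. In the notation of [1], take $R=S=\lambda=1$, $\epsilon=0$, $\delta_m=\delta/M$, and any fixed threshold $D$. There is an $\lceil M^{2/3}\rceil$-adversary under which the algorithm returns the wrong arm with probability tending to 1 as $M\to\infty$.*

*Proof.* See Appendix B.

## IV. Problem Formulation

Fix $\delta\le1/8$ and put $\ell=\log(1/\delta)$. A protocol is *$(f,\delta)$-reliable* if it outputs a suboptimal arm with probability at most $\delta$, for every parameter and every $f$-adversary.

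Let $T\ge b$. A protocol *finishes in time $T$ at period $b$* on $\theta^*$ if, against every $f$-adversary, with probability at least $3/4$ it outputs $a^*$ by slot $T$ after receiving at most
$$C=MT/b$$
messages. Thus $T$ is the per-agent sample complexity, and $1/b$ plays the role of the communication rate $\rho$ in [1]. The messages need not be periodic.

We seek the least such time, $T^\star(f,b)$, over all $(f,\delta)$-reliable protocols, including those tuned to $\theta^*$ and $f$.

## V. Modeling Link Failures as Misspecification

The gap between arms $i$ and $j$ equals $\sum_kc_k\mu_k$ for every $c$ in
$$\mathcal R(i,j)=\{c\in\mathbb R^K: X^\top c=x_i-x_j\}.$$
Under an allocation $w\in\mathcal W$, the corresponding estimate has variance proportional to $V_w(c)=\sum_kc_k^2/w_k$. Here $0/0=0$, and a positive number divided by zero is infinite. If each mean can be shifted by $\zeta$, the estimate can be shifted by $\zeta\|c\|_1$. We therefore define
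$$H(\zeta)=\min_{w\in\mathcal W}\ \max_{j\ne a^*}\ \min_{c\in\mathcal R(a^*,j)}\ \frac{2V_w(c)}{(\Delta_j-\zeta\|c\|_1)_+^2}.\tag{1}$$

The function $H$ is nondecreasing. With $A(w)=\sum_kw_kx_kx_k^\top$, the Gauss–Markov theorem gives
$$H(0)=\inf_w\max_{j\ne a^*}\ 2\|x_{a^*}-x_j\|^2_{A(w)^{-1}}/\Delta_j^2,$$
which is the usual oracle complexity. Moreover, $H(\zeta)$ is finite exactly when
$$\zeta<\zeta_{\max}:=\min_{j\ne a^*}\frac{\Delta_j}{\alpha(a^*,j)},\qquad\text{where }\ \alpha(i,j)=\min_{c\in\mathcal R(i,j)}\|c\|_1.\tag{2}$$
The quantity $\alpha(i,j)$ is the value of the $\ell_1$ program in [1].

**Lemma 1.** *Let $\psi_\zeta(z)=\frac12(|z|-\zeta)_+^2$, and let $\mathrm{Alt}$ be the set of parameters for which $a^*$ is suboptimal. The minima in (1) are attained, and*
$$\frac1{H(\zeta)}=\max_{w\in\mathcal W}\ \inf_{\theta\in\mathrm{Alt}}\ \sum_kw_k\,\psi_\zeta\big(x_k^\top(\theta-\theta^*)\big).\tag{3}$$

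*Proof.* See Appendix A.

Our complexity measure is
$$\Gamma(f,b)=\inf_{\zeta>0}\Big\{H(\zeta)\,\ell+\frac{f\sqrt b}{\zeta}\Big\}.\tag{4}$$
Since $\|c\|_1^2\le V_w(c)$, the optimizers at $\zeta=0$ show that $H(\zeta)\le4H(0)$ for $\zeta=(2H(0))^{-1/2}$. Hence
$$H(0)\ell+f\sqrt b/\zeta_{\max}\ \le\ \Gamma(f,b)\ \le\ 4H(0)\ell+f\sqrt{2bH(0)}.\tag{5}$$
Section VII shows that either side of (5) can be loose by a power of $d$, so the whole curve $H(\cdot)$ matters.

**Theorem 1.** *Let $1\le f\le M$. If an $(f,\delta)$-reliable protocol finishes in time $T$ at period $b$ on $\theta^*$, then*
$$MT\ \ge\ \tfrac1{81}\,\Gamma\big(f/\sqrt{\log K},\,b\big).\tag{6}$$
*In addition,*
$$MT\ge\frac{f\sqrt b}{64\,\zeta_{\max}},\qquad\text{or equivalently}\qquad C\cdot MT\ge\frac{f^2}{4096\,\zeta_{\max}^2}.\tag{7}$$

*Proof.* See Appendix C.

An adversary that imitates a single alternative does not suffice for (6), because the learner could see which comparison is under attack and concentrate on it. The proof instead makes up to $K$ environments exactly indistinguishable at the same time.

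## VI. The DistLinFT Algorithm

We now describe a fault-tolerant algorithm, DistLinFT. Its only tuning parameter is an integer period $b\ge1$.

A *block* consists of one agent pulling one arm $b$ times and sending the average. An *experiment* is a list of blocks fixed in advance. In each period of $b$ slots, the coordinator hands the next blocks on the list to the available agents, one per agent. If a block's message does not arrive, the block is *lost*. It is not reissued, and its agent is never used again. Each cut therefore loses at most one block.

For phase $r\ge1$, set
$$\epsilon_r=2^{-r-1},\qquad \ell_r=\log(4MK^2r^2/\delta),\qquad N_r=\lceil13K\ell_r\rceil+8M.$$

### A. Construction of the Estimates

The algorithm first obtains a rough estimate of each mean, called its *anchor*. While $u\ge1$ arms lack an anchor, it runs an experiment with $\lceil N_1/u\rceil$ blocks for each of them. An arm that loses at most a quarter of these blocks takes the median of its delivered values as its anchor.

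In a later experiment, suppose arm $k$ has $n_k$ blocks, where $n_k$ is a multiple of 4, and loses $f_k$ of them. Each lost value is replaced by the anchor. The lowest and highest quarters of the values are discarded, and $\hat\mu_k$ is the average of the rest.

For a pair of arms $y=(i,j)$ and a vector $c^y\in\mathcal R(i,j)$, the gap estimate and its bias bound are
$$\hat\Delta(y)=\sum_kc^y_k\hat\mu_k,\qquad B_y=\frac8{\sqrt b}\sum_k|c_k^y|\frac{f_k}{n_k}.\tag{8}$$
We set $\hat\Delta(j,i)=-\hat\Delta(i,j)$. The coordinator can compute $B_y$, since it knows which blocks were lost.

### B. The Arm Selection Strategy

Let $U$ be the set of pairs not yet resolved in phase $r$, and let $N$ be a size parameter. The coordinator solves the convex program
$$\min_{\Lambda,\ w\in\mathcal W,\ c^y\in\mathcal R(y)}\Lambda\qquad\text{s.t.}\quad\|c^y\|_1\le\Lambda,\quad V_w(c^y)\le\frac{Nb\,\epsilon_r^2}{16\ell_r}\quad\forall y\in U.\tag{9}$$
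If it is feasible, $n_k$ is the least multiple of 4 satisfying
$$n_k\ge N\Big(w_k+\bar c_k+\frac1K\Big),\qquad\text{where }\ \bar c_k=\frac1{\Lambda|U|}\sum_{y\in U}|c_k^y|.\tag{10}$$
The experiment has between $N$ and $3N+4K\le4N$ blocks.

The term $\bar c_k$ makes the *average* of $B_y$ over $U$ at most $8\Lambda\sum_kf_k/(N\sqrt b)$, wherever the losses fall. The adversary may spoil a few pairs cheaply, but spoiling half of them is expensive.

**Algorithm 1: DistLinFT**

1. Compute the anchors and set $\mathcal S=[K]$.
2. For $r=1,2,\dots$, while $|\mathcal S|>1$:
   1. Let $U$ contain all pairs $i<j$ in $\mathcal S$, and set $N=N_r$.
   2. While $U\ne\emptyset$, perform the following iteration:
      - If (9) is feasible, run experiment (10). For each $y\in U$ with $B_y\le\epsilon_r/2$, store $\hat\Delta(y)$ and remove $y$ from $U$.
      - If at least half of the pairs were removed, call the iteration *successful* and reset $N=N_r$. Otherwise, double $N$.
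   3. Simultaneously remove from $\mathcal S$ every $j$ such that $\hat\Delta(i,j)>\epsilon_r$ for some $i\in\mathcal S$.
3. Output the remaining arm, or any arm if none remains.

**Theorem 2.** *DistLinFT is $(f,\delta)$-reliable for every $f\le M$.*

*Proof.* See Appendix D.

### C. DistLinFT Sample Complexity

Let $L=\lfloor\log_2(1/\Delta_{\min})\rfloor+1$.

**Theorem 3.** *Let $f\le M/2$. Against any $f$-adversary, with probability at least $1-\delta$, DistLinFT outputs $a^*$ by a slot $T$ satisfying*
$$MT\ \lesssim\ \inf_{\zeta>0}\Big\{L\log K\,\big[H(\zeta)\ell_L+(M+K\ell_L)\,b\big]+\frac{f\sqrt b}{\zeta}\Big\}.\tag{11}$$
*Each agent sends at most one message per $b$ slots.*

*Proof.* See Appendix E.

Combining Theorems 1–3 with $T^\star\ge b$ gives the characterization.

**Corollary 1.** *Let $1\le f\le M/2$, and let $b$ be a positive integer with $K\ell b\le\Gamma(f,b)+Mb$. Then*
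$$T^\star(f,b)=\tilde\Theta\Big(b+\frac{\Gamma(f,b)}M\Big).$$

The condition on $b$ says that the budget allows $\ell$ messages per arm. It holds, for example, if $b\le H(0)/K$ or $M\ge K\ell$.

### D. Communication Rounds

We measure speedup against the oracle sample complexity, so that $S_{\mathcal A}=H(0)\ell/T$. A communication round contains at most one message from each agent.

**Corollary 2.** *Let $1\le f\le M/2$.*

1. *An $(f,\delta)$-reliable protocol that finishes within $P$ rounds has $S_{\mathcal A}\le8192\,d\,\ell\,P\,(M/f)^2$.*
2. *Suppose $b=\big\lfloor H(0)\ell\min\{\ell/f^2,\,1/(M+K\ell)\}\big\rfloor$ is at least 1. With this period, DistLinFT has $S_{\mathcal A}=\tilde\Omega(M)$ and uses $\tilde O\big(1+K\ell/M+f^2/(M\ell)\big)$ rounds.*

*Proof.* The Kiefer–Wolfowitz theorem [19, Ch. 21] gives a design with $\|x_k\|^2_{A(w)^{-1}}\le d$ for all $k$. The triangle inequality then gives $H(0)\le2d/\zeta_{\max}^2$, and part 1 follows from (7) with $C=MP$.

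For part 2, (5) and (11) give $MT=\tilde O(H(0)\ell)$, and the number of rounds is at most $T/b$. ∎

## VII. Examples

### A. Unstructured Bandits

Let $x_k=e_k$. Each gap has a single representation, whose $\ell_1$ norm is 2. Thus $\zeta_{\max}=\Delta_{\min}/2$ and $H(\Delta_{\min}/4)\le4H(0)$. Since $H(0)\asymp\sum_{j\ne a^*}\Delta_j^{-2}$, we obtain
$$\Gamma(f,b)\ \asymp\ \sum_{j\ne a^*}\frac{\ell}{\Delta_j^2}+\frac{f\sqrt b}{\Delta_{\min}}.$$
Every arm contributes to the cost of noise, but only the hardest comparison contributes to the cost of failures. The failure terms in (7) and (11) match up to an absolute constant.

### B. Failures Can Destroy the Benefit of Linear Structure

Let $h_1,\dots,h_n$ be the rows of a Hadamard matrix of order $n\ge2$. Take $1\le s\le n$ and $0<\Delta\le\frac14\sqrt{s/n}$. In dimension $d=n+1$, use $n$ *candidate* arms $(e_j,0)$ and $2n$ *probe* arms $(\pm h_i/\sqrt s,\,1)$. Let $\theta^*=(\Delta e_1,-\frac12)$. The suboptimal candidates have gap $\Delta$, and the probes have gaps in $[\frac12,1]$.

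The uniform design on the probes has $A(w)=\mathrm{diag}(I/s,1)$, so
$$H(0)\le\max\{4s/\Delta^2,\,72n\}\le5s/\Delta^2.$$
The uniform design on all arms, with each gap represented by its own two arms, gives $H(\Delta/4)\le48n/\Delta^2$.

For $j\ge2$, the alternative $\theta^*+2\Delta(e_j,0)$ moves candidate $j$ by $2\Delta$, each probe by $2\Delta/\sqrt s$, and no other arm. Any allocation gives one of these candidates weight at most $1/(n-1)$. Hence (3) yields
$$1/H(\zeta)\le\psi_\zeta(2\Delta)/(n-1)+\psi_\zeta(2\Delta/\sqrt s).$$
It follows that $H(\zeta)\gtrsim s/\Delta^2$ always, that $H(\zeta)\gtrsim n/\Delta^2$ for $\zeta\ge2\Delta/\sqrt s$, and that $H(\zeta)=\infty$ for $\zeta\ge2\Delta$. With $z=f\sqrt b\,\Delta/\ell$, these bounds and (5) give
$$\Gamma(f,b)\ \asymp\ \frac{\ell}{\Delta^2}\min\big\{s+z\sqrt s,\ \ n+z\big\}.$$

The first term is the cost of using the probes, which are efficient but sensitive to bias. The second is the cost of ignoring the linear structure.

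Now take $s=n^{2/3}$. Then $\Gamma\asymp n\ell/\Delta^2$ throughout $n^{2/3}\le z\le n$, a range over which the communication rate varies by a factor $n^{2/3}$. The lower estimate in (5) is off by a factor of order $n^{1/3}$ at the left end of this range. The upper estimate is off by the same factor at the right end.

## VIII. Conclusion and Future Work

Reward-dependent link failures act as a misspecification whose level is controlled by the communication rate. The penalized design (1) determines the resulting sample complexity, and DistLinFT nearly attains it without knowing the number of failures.

We have not closed the logarithmic gaps, which include $\sqrt{\log K}$ in (6) and $L\log K$ in (11). Budgets of fewer than $K\log(1/\delta)$ messages are not characterized. Our analysis also assumes Gaussian noise and permanent cuts, so sub-Gaussian rewards and links that recover remain open.

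## Appendix A: Auxiliary Lemmas

We use two standard facts.

- **Gaussian concentration** [20, Thm. 5.6]. If $G$ is a $\kappa$-Lipschitz function of a standard Gaussian vector, then $\mathbb P[|G-\mathbb EG|>u]\le2e^{-u^2/(2\kappa^2)}$.
- **Change of measure** [21, Lemma 1]. Run the same adaptive procedure for a bounded time with unit-variance Gaussian rewards of means $\nu$ or $\nu'$. If $T_k$ counts the pulls of arm $k$, then every event $E$ of the run satisfies
$$\tfrac12\sum_k\mathbb E_\nu[T_k](\nu_k-\nu'_k)^2\ \ge\ \mathbb P_\nu[E]\log\frac1{\mathbb P_{\nu'}[E]}-\log2.\tag{12}$$

*Proof of Lemma 1.* Fix $w\in\mathcal W$, $j\ne a^*$ and $0<h<\infty$, and put $y_j=x_{a^*}-x_j$. We claim that the following statements are equivalent:

- (i) $\sum_kw_k\psi_\zeta(x_k^\top v)\ge1/h$ whenever $y_j^\top v\ge\Delta_j$.
- (ii) Some $c\in\mathcal R(a^*,j)$ satisfies $\sigma(c):=\zeta\|c\|_1+\sqrt{2V_w(c)/h}\le\Delta_j$.

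The open convex set $\mathcal O=\{z:\sum_kw_k\psi_\zeta(z_k)<1/h\}$ is the Minkowski sum of $[-\zeta,\zeta]^K$ and $\{z:\sum_kw_kz_k^2<2/h\}$. Its support function is therefore $\sigma$. Statement (i) says that $\mathcal O$ is disjoint from $\mathcal D=\{Xv:y_j^\top v\ge\Delta_j\}$.

If (ii) holds, then $c^\top z<\Delta_j$ on $\mathcal O$ and $c^\top z\ge\Delta_j$ on $\mathcal D$. This proves (i).

If (i) holds, separation gives $c\ne0$ with $\sigma(c)\le c^\top Xv$ whenever $y_j^\top v\ge\Delta_j$. A linear function bounded below on this half-space is a nonnegative multiple of $y_j^\top v$. Thus $X^\top c=ty_j$ for some $t\ge0$, and $0<\sigma(c)\le t\Delta_j$. The vector $c/t$ satisfies (ii).

Now put $v=\theta^*-\theta$. By continuity, (i) holds for all $j$ exactly when the infimum in (3) is at least $1/h$. Statement (ii) says that the ratio in (1) is at most $h$ for some $c$. Finally, the infimum in (3) is upper semicontinuous in $w$, so its maximum is attained. The lemma follows. ∎

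For $Y\in\mathbb R^n$ with $n$ a multiple of 4, let $\mathrm{tm}(Y)$ be the average of the middle $n/2$ order statistics.

**Lemma 2.** *The map $\mathrm{tm}$ is odd, commutes with adding a constant to all entries, and is $\sqrt{2/n}$-Lipschitz in $\ell_2$. Suppose at most $n/4$ entries of $Y$ lie outside a closed interval $I$, and $Y'$ is obtained by replacing $u$ entries with points of $I$. Then $|\mathrm{tm}(Y')-\mathrm{tm}(Y)|\le2u|I|/n$.*

*Proof.* The symmetries are immediate. Sorting is nonexpansive in $\ell_1$ and $\ell_2$, so $\mathrm{tm}$ has Lipschitz constants $2/n$ and $\sqrt{2/n}$ in these norms.

Both $Y$ and $Y'$ have at most $n/4$ entries outside $I$. Clipping them to $I$ therefore leaves their trimmed means unchanged. The clipped vectors are within $u|I|$ of each other in $\ell_1$. ∎

## Appendix B: Proof of Proposition 1

Whichever arm is pulled, the product of context and reward is $\theta^*+\xi$, with $\xi$ an independent standard Gaussian. An agent of DistLinGapE that holds $n$ such values with sum $\Sigma$ stops exactly when
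$$|\Sigma|\ge\sqrt{1+n}\,\Big(1+\sqrt{2\log\big(M\sqrt{1+n}/\delta\big)}\Big).\tag{13}$$
It then returns the arm with the sign of $\Sigma$.

The design matrix is the deterministic number $1+n$. The first synchronization therefore occurs after $n_0$ pulls per agent, where $n_0$ depends only on $D$. By the Gaussian tail bound, a given agent's own first $n\le n_0$ values satisfy (13) with probability $o(1/M)$. With probability $1-o(1)$, no agent stops on its own data.

Let $f=\lceil M^{2/3}\rceil$. Just before the first upload, the adversary cuts the $f$ lowest-numbered agents whose first noise value exceeds 1. There are enough such agents with probability $1-o(1)$.

The sum of all $Mn_0$ values is $O_{\mathbb P}(\sqrt M)$. The first values of the cut agents sum to at least $f$. Their other values are independent of the selection and sum to $O_{\mathbb P}(\sqrt f)$. Hence the pooled sum is at most $-f+O_{\mathbb P}(\sqrt M)$.

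The threshold (13) is $O(\sqrt{M\log M})=o(f)$. With probability $1-o(1)$, the connected agents therefore stop at the next check and return arm 2. ∎

## Appendix C: Proof of Theorem 1

Note that $C\ge M\ge f$. Halt the run at the end of the first slot in which the coordinator outputs an arm, the number of received messages exceeds $C$, or time $T$ is reached. Ignore pulls made by an agent after it is cut.

Let $T_k$ count the remaining pulls of arm $k$, and let $F$ count the cuts. Let $E$ be the event that $a^*$ is output with at most $C$ messages received.

**Step 1: The adversaries.** Fix $\theta^1,\dots,\theta^J\in\mathrm{Alt}$ and
$$0<\zeta\le\frac f{64\sqrt{CMT\log(J+1)}}.\tag{14}$$
Put $\nu^0=\mu$. For $j\ge1$, let $\nu^j_k$ be the point of $[\mu_k-\zeta,\mu_k+\zeta]$ closest to $x_k^\top\theta^j$. These mean vectors need not be linear in the contexts, but the protocol can still be run on them.

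An agent's current *segment* consists of its pulls since its last delivered message, or since the start. Let $p^j$ be the product of the Gaussian densities of these rewards under $\nu^j$, and set
$$p_{\min}=\min_{0\le j\le J}p^j,\qquad W=\log\Big(\max_{0\le j\le J}p^j\big/p_{\min}\Big).$$
For $0\le i\le J$, the adversary $\mathcal B_i$ acts after each pull as follows:

- If $W>1$, it cuts the agent.
- If $W\le1$ and the agent tries to send, it delivers the message with probability $p_{\min}/p^i$, and otherwise cuts the agent.

For now, $\mathcal B_i$ has no limit on its cuts. Let $\mathbb P_i$ be the law of the run with means $\nu^i$ and adversary $\mathcal B_i$.

**Step 2: Indistinguishability.** We claim that, for all $j$ and $k$,
$$\mathbb P_j[E]=\mathbb P_0[E],\qquad\mathbb E_j[T_k]\le e\,\mathbb E_0[T_k].\tag{15}$$

Condition on the protocol's random seeds. Define the *view* through slot $t$ to consist of each agent's delivery times and its rewards up to its last delivery. By induction on time, the view determines all delivered messages, all broadcasts, and whether the run has halted.

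Fix a view, and with it the broadcasts. Agents that are fed these fixed broadcasts evolve independently. The actual run produces the view exactly when each agent, so fed, produces its own part of it. The density of the view under $\mathbb P_i$ is therefore a product of two kinds of factors:

- (a) Each delivered segment contributes $p^i\cdot(p_{\min}/p^i)=p_{\min}$. This is multiplied by the indicator that $W\le1$ throughout the segment and that the agent first tries to send at its end.
- (b) Each agent contributes the probability that it delivers nothing further through slot $t$. This equals one minus the total integral of the factor (a) over all possible next segments that end by slot $t$.

Neither factor depends on $i$. Since the view determines $E$, the first part of (15) follows.

Next, consider the event that the run continues and agent $m$, still connected, pulls arm $k$ in slot $t+1$. Its probability is an integral over the view and the unfinished segment of agent $m$. The integrand is the same product, except that the factor (b) of agent $m$ is replaced by $p^i$ times an indicator that does not depend on $i$. This indicator forces $W\le1$, so $p^j\le e\,p^0$. Summing over $m$ and $t$ proves the second part of (15).

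**Step 3: The number of cuts.** A segment ends when its agent tries to send, when $W>1$, or when the run halts. In each case, the conditional probability of a cut is at most the final value of $W$, because $1-p_{\min}/p^i\le1-e^{-W}\le W$. Thus $\mathbb E_i[F]$ is at most the expected sum of the final values of $W$ over all segments.

Any two of the mean vectors differ by at most $2\zeta$ in each coordinate. Under $\mathbb P_i$, each increment of $\log(p^j/p^{j'})$ is therefore conditionally Gaussian, with mean at most $2\zeta^2$ and variance at most $4\zeta^2$. For $\gamma\ge1$, it follows that
$$(p^j/p^{j'})^\gamma\exp(-4\gamma^2\zeta^2n)$$
is a supermartingale in the segment length $n$.

Stop it at the end of the segment and sum over the $(J+1)^2$ pairs $(j,j')$. Conditionally on the history at the start of the segment, this gives $\mathbb E_i\exp(\gamma W-4\gamma^2\zeta^2n)\le(J+1)^2$. By Jensen's inequality, under the same conditioning,
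$$\mathbb E_i[W]\le\frac{2\log(J+1)}\gamma+4\gamma\zeta^2\,\mathbb E_i[n].$$

At most $M+C\le2C$ segments are started, and their total length is at most $MT$. Choose $\gamma=64C\log(J+1)/f\ge1$. Then (14) gives
$$\mathbb E_i[F]\le\frac{4C\log(J+1)}\gamma+4\gamma\zeta^2MT\le\frac f{16}+\frac f{16}.$$
By Markov's inequality, $\mathbb P_i[F>f]\le1/8$ for every $i$.

**Step 4: Change of measure.** Forbidding all cuts after the $f$-th turns $\mathcal B_i$ into an $f$-adversary, and does not change the run on $\{F\le f\}$. The assumption on the protocol therefore gives $\mathbb P_0[E]\ge3/4-1/8$.

Put $E'=E\cap\{F\le f\}$. By (15) and Step 3, $\mathbb P_j[E']\ge1/2$.

Now keep the adversary $\mathcal B_j$, but change the means from $\nu^j$ to $X\theta^j$. Arm $a^*$ is suboptimal for $\theta^j$, so reliability implies that $E'$ now has probability at most $\delta$. Apply (12) to the protocol and $\mathcal B_j$ together, and use (15) and $\delta\le1/8$. For every $j\in[J]$, we obtain
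$$e\sum_k\mathbb E_0[T_k]\,\psi_\zeta\big(x_k^\top(\theta^j-\theta^*)\big)\ \ge\ \frac\ell2-\log2\ \ge\ \frac\ell6.\tag{16}$$

**Step 5: Choosing the alternatives.** To prove (6), set $\zeta=f/(64\sqrt{CMT\log K})$ and fix $\eta>0$. Apply the minimax theorem to (3), with the infimum taken over finite mixtures of alternatives. This gives a finite mixture with weights $q_j$ such that
$$\sum_jq_j\,\psi_\zeta\big(x_k^\top(\theta^j-\theta^*)\big)\le\frac1{H(\zeta)}+\eta\qquad\text{for all }k.\tag{17}$$

Group the alternatives according to an arm that beats $a^*$, and replace each group by its weighted mean. These means remain in $\mathrm{Alt}$, and (17) is preserved because $\psi_\zeta$ is convex. We may thus assume $J\le K-1$, so that (14) holds.

Average (16) with weights $q_j$, use $\sum_kT_k\le MT$, and let $\eta\to0$. This gives $H(\zeta)\ell\le6e\,MT\le17MT$. The choice of $\zeta$ also gives $f\sqrt b/(\zeta\sqrt{\log K})=64MT$. Adding these proves (6).

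To prove (7), set $\zeta=f/(64\sqrt{CMT})$, which satisfies (14) with $J=1$. Suppose $\zeta>\zeta_{\max}$. Linear programming duality gives
$$\alpha(a^*,j)=\max\{(x_{a^*}-x_j)^\top v:\|Xv\|_\infty\le1\}.$$
Hence some $\theta^1\in\mathrm{Alt}$ satisfies $\|X(\theta^1-\theta^*)\|_\infty\le\zeta$. The left side of (16) then vanishes, which is a contradiction. Thus $\zeta\le\zeta_{\max}$, which is (7). ∎

## Appendix D: Proof of Theorem 2

Give each lost block the value it would have had. Conditionally on the history before an experiment, the values of all its blocks are independent, with law $\mathcal N(\mu_k,1/b)$ for arm $k$. This holds for any adversary, because the list of blocks is fixed in advance.

Let $Y_k$ be the vector of all these values for arm $k$, and put $I_k=[\mu_k-2/\sqrt b,\ \mu_k+2/\sqrt b]$. A value falls outside $I_k$ with probability less than $0.05$. If arm $k$ has $n\ge13\ell_r$ blocks, Hoeffding's inequality gives
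$$\mathbb P[\text{more than }n/4\text{ entries of }Y_k\text{ lie outside }I_k]\le e^{-0.08n}\le e^{-\ell_r}.\tag{18}$$
This applies to the anchor experiments with $r=1$, and to the experiments of phase $r$ by (10).

**Anchors.** Consider an anchor experiment on $u$ arms. At most $M$ blocks are lost, so at most $4M/(N_1/u)\le u/2$ arms remain without an anchor. There are thus at most $1+\log_2K$ anchor experiments, involving at most $2K$ arm–experiment pairs.

With probability at least $1-2Ke^{-\ell_1}\ge1-\delta/4$, the event in (18) occurs for none of these pairs. In that case, at least two thirds of the values that define the anchor of arm $k$ lie in $I_k$, and so does the anchor.

**Gap estimates.** In an experiment of phase $r$, define
$$G_y=\sum_kc_k^y\big(\mathrm{tm}(Y_k)-\mu_k\big).$$
By Lemma 2, this is an odd function of the standardized block values, so it has mean zero. By (9) and (10), its squared Lipschitz constant is at most
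$$\sum_k\frac{2(c_k^y)^2}{n_kb}\le\frac{2V_w(c^y)}{Nb}\le\frac{\epsilon_r^2}{8\ell_r}.$$
Hence $\mathbb P[|G_y|>\epsilon_r/2]\le2e^{-\ell_r}$. A union bound over pairs and arms shows that this event or the event in (18) occurs in the experiment with probability at most $K^2e^{-\ell_r}$.

An experiment without losses resolves all pairs. Every experiment of a phase except the last therefore removes an agent, so a phase starts at most $M$ experiments. The total probability of all the bad events is at most
$$\delta/4+\sum_{r\ge1}MK^2e^{-\ell_r}=\delta/4+\pi^2\delta/24<\delta.$$

Let $\mathcal E$ be the event that none of them occurs. On $\mathcal E$, Lemma 2 gives $|\hat\mu_k-\mathrm{tm}(Y_k)|\le8f_k/(n_k\sqrt b)$, whichever blocks are lost. Every stored estimate for a pair $y=(i,j)$ then satisfies
$$|\hat\Delta(i,j)-(\mu_i-\mu_j)|\le|G_y|+B_y\le\epsilon_r.\tag{19}$$
Consequently, $a^*$ is never removed on $\mathcal E$. ∎

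## Appendix E: Proof of Theorem 3

Work on the event $\mathcal E$, and fix any $\zeta\in(0,\zeta_{\max})$. By (19), phase $r$ removes every arm whose gap exceeds $2\epsilon_r$. There are thus at most $L$ phases, and all arms active in phase $r$ have gaps at most $4\epsilon_r$.

**Feasibility.** By Lemma 1, there are $w\in\mathcal W$ and $c^j\in\mathcal R(a^*,j)$, with $c^{a^*}=0$, such that
$$\zeta\|c^j\|_1+\sqrt{2V_w(c^j)/H(\zeta)}\le\Delta_j\qquad\text{for all }j.$$
For an active pair $y=(i,j)$, take $c^y=c^j-c^i\in\mathcal R(i,j)$. The triangle inequality gives
$$\|c^y\|_1\le8\epsilon_r/\zeta,\qquad V_w(c^y)\le32\epsilon_r^2H(\zeta).$$
Therefore (9) is feasible, with optimal value $\Lambda\le8\epsilon_r/\zeta$, whenever
$$Nb\ge512H(\zeta)\ell_r.\tag{20}$$

**The cost of spoiling an iteration.** Suppose (20) holds and the experiment loses $F=\sum_kf_k$ blocks. Since $n_k\ge N\bar c_k$,
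$$\frac1{|U|}\sum_{y\in U}B_y=\frac{8\Lambda}{\sqrt b}\sum_k\frac{\bar c_kf_k}{n_k}\le\frac{8\Lambda F}{N\sqrt b}\le\frac{64\,\epsilon_rF}{\zeta N\sqrt b}.$$
If the iteration is unsuccessful, more than half of the $B_y$ exceed $\epsilon_r/2$. The left side then exceeds $\epsilon_r/4$, so
$$Nb<256F\sqrt b/\zeta.\tag{21}$$

**Counting blocks.** Divide each phase into *stages*, each ending at a successful iteration. Every stage ends, because $N$ keeps doubling and $F\le f$ in (21). Each stage at least halves $|U|$, so a phase has at most $1+\log_2\binom K2\le2\log_2K$ stages.

Consider a stage with final size $N$ that loses $F'$ blocks in total. It uses at most $4(N+N/2+\cdots)\le8N$ blocks. If $N\ne N_r$, the iteration of size $N/2$ was unsuccessful, so that iteration either violated (20) or satisfied (21). In all cases,
$$Nb\le N_rb+1024H(\zeta)\ell_r+512F'\sqrt b/\zeta.$$

The values $F'$ sum to at most $f$ over the whole run. Each anchor experiment uses at most $2N_1$ blocks. The total number $Q$ of blocks therefore satisfies
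$$Qb\le2(1+\log_2K)N_1b+16L\log_2K\,\big(N_Lb+1024H(\zeta)\ell_L\big)+\frac{4096f\sqrt b}{\zeta}.$$

**Counting time.** Every experiment has $n\ge M$ blocks, and at least $M/2$ agents are always available. It thus lasts at most $\lceil2n/M\rceil\le3n/M$ periods, and so $MT\le3Qb$. Neither the algorithm nor $\mathcal E$ depends on $\zeta$, so taking the infimum over $\zeta$ proves (11). ∎
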